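# Barron's Theorem for Invariant Graph Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Barron's Theorem approximates a broad class of high-dimensional functions by networks of polynomial size. For functions of $n$-node graphs, making these networks invariant by averaging multiplies their size by $n!$, and universal invariant architectures need tensors of order $\Omega(n)$. We show that Barron functions require neither expense. Every invariant Barron function of undirected graphs with real features is uniformly approximated by an invariant graph network of *polylogarithmic* order and *quasi-polynomial* size, in terms of the input dimension, the Barron parameter and the accuracy. No assumption is made on the graphs or on the orbits of the Fourier support. The proof rests on an inverse theorem for symmetrized Fourier characters, which also shows that they are approximately determined by the Weisfeiler–Leman test of polylogarithmic dimension. Polynomial size is impossible in general. The result also depends on the input being a graph: on tensors of order six, one symmetrized cosine neuron requires equivariant networks of exponential size, at any depth.

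**Keywords:** Invariance, Barron, graph networks, Weisfeiler–Leman, approximation, lower bounds

## 1. Introduction

A function of a graph should not depend on how the nodes are numbered. Graph networks guarantee this by making each layer equivariant, which limits what they can compute. Networks with hidden tensors of order $k$ (Maron et al., 2019a) separate no more graphs than the $k$-dimensional Weisfeiler–Leman (WL) test (Geerts and Reutter, 2022). They are universal for large $k$ (Maron et al., 2019b), but the examples of Cai et al. (1992) force $k=\Omega(n)$.

Universality is expensive without symmetry too, and Barron (1993) identified a class of functions that escapes the expense. Lawrence (2022) asked for the invariant counterpart of this theorem. She proved an $L^2$ version for permutation groups, with network size proportional to the largest orbit in the Fourier support. For graphs, that orbit can have $n!$ elements.

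Later work has not removed this factor for the Barron class. Yang and Zhu (2025) sharpen the error of networks that still average over the whole group. Siegel et al. (2026) obtain rates for Hölder classes, which are exponential in the dimension. Bhattacharyya (2026) compiles ordinary networks into small graph networks, provided the target is already invariant under the one-dimensional WL test. Sampling a few permutations (Murphy et al., 2019) is cheap, but gives up exact invariance. We therefore ask: *does a bound on the Barron parameter alone guarantee a small network with equivariant layers?*

**Our Contributions** For undirected graphs, quasi-polynomial size always suffices (Theorem 2) and is sometimes necessary (Theorem 7). To our knowledge, no subexponential bound was known. For tensors of order six, exponential size can be necessary (Theorem 8).

**Preliminaries and Notation** Let $V=[n]$ with $n\ge2$. A *graph* is an array $x=(x_{uv})$ with $x_{uv}=x_{vu}\in\mathbb R^d$, whose diagonal holds node features. Graphs form a space of dimension $N=dn(n+1)/2$, with $\langle w,x\rangle=\sum_{u\le v}\langle w_{uv},x_{uv}\rangle$. Let $\mathcal X$ be the set of graphs with entries in $[0,1]$. We write $e(t)=e^{2\pi it}$ and
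$$Z_w(x)=\mathbb E_{\sigma\in S_n}\,e(\langle w,\sigma x\rangle),\qquad (\sigma x)_{\sigma u,\sigma v}=x_{uv}.$$

In an *equivariant network*, $S_n$ permutes the units of each layer, preserves the weights, biases and pointwise activations, and fixes the output. Its *size* is the number of hidden units. It is an *invariant graph network (IGN) of order $k$* if each hidden layer consists of tensors indexed by $V^\ell$ with $\ell\le k$. All implied constants are absolute.

**Barron's Theorem** For $f:\mathcal X\to\mathbb R$, let $C_f$ be the infimum of $\int\|w\|_2\,d|\hat f|(w)$ over complex measures $\hat f$ such that $f(x)=f(0)+\int(e(\langle w,x\rangle)-1)\,d\hat f(w)$ on $\mathcal X$.

**Theorem 1 (Barron, 1993)** *For any probability measure on $\mathcal X$, some two-layer sigmoidal network with $k$ units approximates $f$ with mean squared error $O(NC_f^2/k)$.*

## 2. Graphs

**Theorem 2** *Let $f:\mathcal X\to\mathbb R$ be $S_n$-invariant with $C_f<\infty$. Let $\epsilon>0$ and $\Lambda=nd(2+C_f/\epsilon)$. There is a ReLU IGN of order $O(\log^{25}\Lambda)$ and size $\exp(O(\log^{26}\Lambda))$ such that*
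$$\sup_{x\in\mathcal X}|f(x)-NN(x)|\le\epsilon .$$

We have not optimized the exponents. Sampling frequencies as in Theorem 1 reduces the problem (Appendix A.5) to a single orbit, an average of $n!$ terms. The next theorem handles it.

**Theorem 3** *Let $R,Q$ be positive integers, let $w$ have entries in $Q^{-1}\mathbb Z$, and let $0<\delta<1/2$. For some $k=O(\log^{25}(n/\delta))$, a ReLU IGN of order $O(k)$ and size $n^{O(k)}(dRQ/\delta)^{O(1)}$ computes $Z_w(x)$, as two real outputs, to within $\delta$ on every graph with entries in $\{0,\dots,R\}$.*

The proof has three parts. First, if $|Z_w(x)|\ge\delta$, then marking a few nodes and refining colors makes $x$ nearly constant on blocks, as measured by $w$ modulo 1 (Appendix A.2). Second, after a few more nodes are marked, the exponential of the remaining phase is close to a low-degree function of the permutation (Appendix A.3). Third, we compute its mean by turning the phase on gradually within the space of low-degree functions. This is linear algebra on low-order tensors (Appendix A.4).

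**Remark 4 (Comparison to group-averaging)** *If $d$ and $C_f/\epsilon$ are polynomial in $n$, Theorem 2 replaces the factor $n!$ by $\exp(\operatorname{polylog}n)$. It also covers the group average of any two-layer network with Lipschitz activation and polynomially bounded size and weights. Indeed, Jackson's theorem approximates each neuron by a function with polynomial Barron parameter, and averaging does not increase that parameter.*

**Remark 5 (Comparison to earlier techniques)** *Appendix A.2 is in the spirit of inverse quadratic Littlewood–Offord theory (Kwan and Sauermann, 2020), from which we borrow decoupling and the use of random swaps. Here the structure must hold modulo 1, have polylogarithmic complexity, and be discoverable by color refinement. Treating a few heavy coordinates separately follows regularity lemmas for polynomial threshold functions (Diakonikolas et al., 2010).*

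**Corollary 6** *If the $k$-dimensional WL test does not distinguish two graphs $x,x'$ with nonnegative integer entries, then $|Z_w(x)-Z_w(x')|\le4n\exp(-\Omega(k^{1/25}))$ for every real $w$.*

To see this, apply Theorem 3 with $\delta=n\exp(-ck^{1/25})$ for a small constant $c$; the claim is trivial if $\delta\ge1/2$. The network has order at most $k$, so it agrees on $x$ and $x'$. Its order does not depend on $Q$, so the bound passes to real $w$ by continuity.

The quasi-polynomial form of Theorem 2 is necessary.

**Theorem 7** *There is $c>0$ such that the following holds for large $n$ and $0<\epsilon<c$. Let $d=1$ and*
$$f(x)=\mathbb E_{z\in\{0,1\}^n}\cos\Big(\pi\sum_{u<v}z_uz_vx_{uv}\Big),$$
*so that $C_f\le n$. Put $k=\lfloor c\min(n,\log(1/\epsilon))\rfloor$. Every equivariant network within $\epsilon$ of $f$ on all simple graphs has size at least $\binom nk$. Every such IGN has order greater than $k$.*

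At $\epsilon=1/n$, the size must therefore be $n^{\Omega(\log n)}$.

## 3. Higher-Order Tensors

One might expect Theorem 2 to hold for every action of $S_n$ by coordinate permutations. It fails on tensors of fixed order. We define $Z_w$ and $C_f$ on $[0,1]^{V^6}$ as before.

**Theorem 8** *Let $w_{p_1\dots p_6}=\frac1{16}\operatorname{sgn}(p_2-p_1)\operatorname{sgn}(p_4-p_3)\operatorname{sgn}(p_6-p_5)$ and $f=\operatorname{Re}Z_w$, so that $|f|\le1$ and $C_f\le n^3$. For large $n$, every equivariant network with uniform error less than $1$ has size $2^{\Omega(n)}$, whatever its depth and activations.*

Both lower bounds are proved in Appendix A.6. They use the construction of Cai et al. (1992) and the support method for symmetric circuits (Anderson and Dawar, 2017; Dawar and Wilsenach, 2020). The additional observation in Theorem 8 is that one neuron reads off the hidden parity of that construction under *every* numbering of the nodes. Harwath and Schweikardt (2016) discuss related uses of modular counting with an arbitrary order.

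**Remark 9 (One more layer)** *Remark 4 fails for networks with two hidden layers. On graphs, the group average of a polynomial-size ReLU layer followed by one cosine neuron can require equivariant size $2^{\Omega(n)}$ (Appendix A.6).*

## 4. Conclusion

On undirected graphs, equivariant layers cost the Barron class a quasi-polynomial factor in the worst case. On tensors of order six, they cost an exponential one. Our networks are deep and are not proposed as practical architectures, and we make no claim about training. The best exponent of the logarithm remains open, as do the cases of directed graphs and of tensors of orders three to five.

## Appendix A. Proofs

We view $\sigma$ as a bijection from *nodes* $u,v,\dots$ to *labels* $p,q,\dots$. We write $[\![t]\!]\in(-\frac12,\frac12]$ for the representative of $t$ modulo 1.

### A.1. Concentration tools

A *coset* of a partition of $V$ is the set of bijections that send each cell onto a prescribed set of labels. The one-cell partition gives $S_n$.

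**Lemma 10 (Talagrand, 1995; McDiarmid, 2002)** *Let $A,B$ be events in a uniformly distributed coset. Suppose each $\sigma\in B$ has a nonzero vector $\alpha\ge0$ such that $\sum_{u:\sigma u\ne\sigma'u}\alpha_u\ge\lambda\|\alpha\|_2$ for all $\sigma'\in A$. Then $\Pr(A)\Pr(B)\le e^{-\lambda^2/16}$.*

**Lemma 11** *On a coset, let $Y=\sum_vc(v,\sigma v)$ and $Y_2=\sum_vc(v,\sigma v)^2$. For $\lambda\ge1$, with probability at least $1-12e^{-\lambda^2/16}$,*
$$(Y-\mathbb EY)^2\le O(\lambda^2)(Y_2+\mathbb EY_2).$$

**Proof** Treat the positive and negative parts of $c$ separately, so that $c\ge0$. Let $m$ be a median of $Y$. Apply Lemma 10 twice with $\alpha_v=c(v,\sigma v)$.

Taking $A=\{Y\le m\}$ gives $\Pr(Y>m+\lambda\sqrt{Y_2})\le2e^{-\lambda^2/16}$. Taking $B=\{Y\ge m,\ Y_2\le4\mathbb EY_2\}$, which has probability at least $1/4$, gives $\Pr(Y<m-2\lambda\sqrt{\mathbb EY_2})\le4e^{-\lambda^2/16}$. Finally, $(m-\mathbb EY)^2\le\operatorname{Var}Y\le2\mathbb EY_2$, by Hoeffding's variance formula in each cell. ∎

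Define the *strength* of a real matrix by $\operatorname{str}\Delta=\|\Delta\|_F^2/(1+\|\Delta\|^2)$, where $\|\Delta\|$ is the operator norm.

**Lemma 12** *Let $\Delta$ have entries in $[-\frac12,\frac12]$ and rows of squared norm at most $b$, where $b\ge1$. For independent uniform $0/1$ vectors $\xi,y$ and arbitrary real functions $\alpha,\beta$,*
$$|\mathbb E\,e(\alpha(\xi)+\beta(y)+\xi^T\Delta y)|\le\exp(-\Omega(\operatorname{str}\Delta/b^2)).$$

**Proof** Put $F=\|\Delta\|_F^2$ and $B=1+\|\Delta\|^2$. By Cauchy–Schwarz in $\xi$, the square of the left side is at most $\mathbb E_{y,y'}\prod_i|\cos\pi(\Delta(y-y'))_i|$. Fix $y'$. It suffices to bound $\mathbb Ee^{-G/2}$, where $G(y)=\sum_i\sin^2\pi(\Delta(y-y'))_i$.

Writing $\Delta_i$ for row $i$, the $i$th term of $G$ has mean at least
$$\tfrac12\Big(1-\prod_j|\cos\pi\Delta_{ij}|\Big)\ge\tfrac12\big(1-e^{-2\|\Delta_i\|^2}\big)\ge\frac{\|\Delta_i\|^2}{3b}.$$
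Thus $F\le3b\,\mathbb EG$. Let $G^j$ be $G$ with $y_j$ flipped. The derivative of $\sin^2\pi t$ has square at most $4\pi^2\sin^2\pi t$, and its second derivative is bounded by $2\pi^2$. Taylor's theorem gives
$$\sum_j(G-G^j)^2\le8\pi^2BG+2\pi^4BF.$$

The logarithmic Sobolev inequality on the cube (Boucheron et al., 2013, Theorem 5.1) now gives, for $\lambda>0$,
$$\operatorname{Ent}(e^{-\lambda G})\le\frac{\lambda^2}4\mathbb E\Big[e^{-\lambda G}\sum_j(G-G^j)^2\Big]\le O(\lambda^2bB)\,\mathbb EG\;\mathbb Ee^{-\lambda G}.$$
The last step uses the negative correlation of $G$ and $e^{-\lambda G}$. Integrating as in Herbst's argument yields $\log\mathbb Ee^{-\lambda G}\le(-\lambda+O(\lambda^2bB))\mathbb EG$. Take $\lambda\le1/2$ to be a small constant times $1/(bB)$. ∎

### A.2. Structure of graphs with a large symmetrized character

Fix $x,w,\delta$ as in Theorem 3, and put $Z=Z_w(x)$ and $L=\lceil\log(n/\delta)\rceil$. We assume that $n$ exceeds a large constant times $L$. The other case is treated in Appendix A.4.

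A *swap* is a tuple $s=(u,u',p,p')$ with $u\ne u'$ and $p\ne p'$. Put
$$\square w(p,p';q,q')=w_{pq}-w_{p'q}-w_{pq'}+w_{p'q'}.$$
If $s$ and $t=(v,v',q,q')$ share no node or label, define
$$\Delta(s,t)=[\![\langle\square w(p,p';q,q'),\,x_{uv}-x_{u'v}-x_{uv'}+x_{u'v'}\rangle]\!].$$
Otherwise set $\Delta(s,t)=0$. For $T\subseteq V$, write $u\sim_Tu'$ if $x_{uv}=x_{u'v}$ for all $v\in T$.

**Lemma 13** *Suppose $|Z|\ge\delta$. Let $\nu$ be a nonnegative $V\times V$ matrix with zero diagonal and all row and column sums at most $1$. Give each swap the masses $\mu_1=\nu(u,u')/n^2$ and $\mu_2=1/n^3$. There are $T\subseteq V$ and sets of swaps $H_1,H_2$ such that $|T|$, $\mu_1(H_1)$, $\mu_2(H_2)$ and the energy*
$$\mathcal E=\sum_{s\notin H_1,\ u\sim_Tu'}\ \sum_{t\notin H_2}\mu_1(s)\mu_2(t)\Delta(s,t)^2$$
*are all $O(L^9)$.*

**Proof** Let $\eta=(c_1L)^{-8}$ for a large constant $c_1$. Choose $T,H_1,H_2$ to minimize
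$$\exp\big(\eta(|T|+\mu_1(H_1)+\mu_2(H_2))\big)\,(1+\mathcal E).$$
The empty choice gives at most $n^2$, so the first three quantities are $O(L/\eta)$. We assume $\mathcal E\ge1/\eta$ and deduce $|Z|<\delta$.

*Step 1: the energy is spread out.* Below, $s$ and $t$ range over the swaps of positive mass allowed in the sum defining $\mathcal E$. Put
$$\rho_1(s)=\sum_t\mu_2(t)\Delta(s,t)^2,\qquad\rho_2(t)=\sum_s\mu_1(s)\Delta(s,t)^2.$$
By minimality, increasing $|T|+\mu_1(H_1)+\mu_2(H_2)$ by $z$ lowers the energy by at most $2\eta z\mathcal E$. Adding one swap to $H_1$ or $H_2$ shows that $\rho_1,\rho_2\le2\eta\mathcal E$. Adding the two nodes of $t$ to $T$ eliminates every $s$ with $\Delta(s,t)\ne0$, so those $s$ carry energy at most $4\eta\mathcal E$. Summing over $t$,
$$\sum_{s,t:\ \Delta(s,t)\ne0}\mu_1(s)\rho_1(s)\,\mu_2(t)\rho_2(t)\le4\eta\mathcal E^2.\tag{1}$$

Since $\Delta^2\le1/4$, Markov's inequality puts at least half the energy on pairs with $\rho_1\rho_2\le2\eta\mathcal E$. These pairs also satisfy $\max(1,\rho_1)\max(1,\rho_2)\le2\eta\mathcal E$. Round $\max(1,\rho_1)$ up to a power of two, which leaves at most $2L$ values. By pigeonhole, there are $a_1,a_2\ge1$ with $a_1a_2=4\eta\mathcal E$ such that $U_1\times U_2$ carries energy at least $\mathcal E/(4L)$, where $U_i=\{\rho_i\le a_i\}$.

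*Step 2: a strong matrix appears.* Independently put each ordered pair $(u,u')$ into a set $I$ with probability $\nu(u,u')/(32a_2)$, and each ordered pair of distinct nodes into a set $J$ with probability $1/(32a_1n)$. Delete all selected pairs that meet another selected pair. Any two given disjoint pairs, once selected, both survive with probability at least $1/2$.

A uniform $\sigma$ turns each pair into a swap $(u,u',\sigma u,\sigma u')$. Let $\Delta^\sigma$ be the resulting $I\times J$ matrix of values $\Delta(s,t)$. Let $\Delta_0$ be its submatrix with rows in $U_1$ and columns in $U_2$. Then
$$\mathbb E\|\Delta_0\|_F^2=\Omega\Big(\frac{\mathcal E}{La_1a_2}\Big)=\Omega\Big(\frac1{\eta L}\Big).$$

Next expand $\Phi=\operatorname{tr}(\Delta_0\Delta_0^T)^2$ as a sum over two rows and two columns. Up to four specified swaps all occur with probability at most twice the product of their values $\mu_1(s)/a_2$ and $\mu_2(t)/a_1$. Since $\rho_i\le a_i$, the terms with a repeated row or column contribute $O(\mathcal E/(a_1a_2))$ in expectation. For the others, use
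$$2|\Delta_{st}\Delta_{st'}\Delta_{s't}\Delta_{s't'}|\le\Delta_{st}^2\Delta_{s't'}^2\mathbb 1(\Delta_{st'}\ne0)+\Delta_{st'}^2\Delta_{s't}^2\mathbb 1(\Delta_{st}\ne0).$$
By (1), they contribute $O(\eta\mathcal E^2/(a_1a_2)^2)$. Hence $\mathbb E\Phi=O(1/\eta)$.

For suitable $b=\Theta(L)$ and $F_0=\Theta(1/(\eta L))$, with constants independent of $c_1$, we get $\mathbb E[\|\Delta_0\|_F^2-2\Phi/b]\ge2F_0$. Fix $I,J$ for which this holds conditionally. The bracket is at most $n^2$, so it is at least $F_0$ with probability at least $n^{-2}$ over $\sigma$.

In that event, delete the rows of squared norm greater than $b$. This removes at most $\Phi/b$ from the squared Frobenius norm and leaves at least
$$F_0+\|\Delta_0\|^4/b\ge\kappa(1+\|\Delta_0\|^2),\qquad\kappa=\sqrt{F_0/b}=\Theta(c_1^4L^3).$$
Call $\sigma$ *$\kappa$-strong* if some submatrix of $\Delta^\sigma$ has strength at least $\kappa$ and rows of squared norm at most $b$. We have shown that this has probability at least $n^{-2}$.

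*Step 3: it appears almost always.* Let $\sigma$ be $\kappa$-strong with witness $\Delta_1$. Let $\alpha_u$ be the squared norm of the row or column of $\Delta_1$ containing $u$, or zero if there is none. Then $\|\alpha\|_2\le2\|\Delta_1\|\,\|\Delta_1\|_F$.

Suppose $\sigma'$ is not $\kappa/2$-strong. The rows and columns of $\Delta_1$ on which $\sigma$ and $\sigma'$ agree form a submatrix of $\Delta^{\sigma'}$. Therefore
$$\sum_{u:\sigma u\ne\sigma'u}\alpha_u\ge\tfrac12\|\Delta_1\|_F^2\ge\tfrac14\sqrt\kappa\,\|\alpha\|_2.$$
By Lemma 10, such $\sigma'$ have probability at most $n^2e^{-\kappa/256}$.

Finally, compose $\sigma$ with the transpositions selected by uniform $\xi\in\{0,1\}^I$ and $y\in\{0,1\}^J$. This preserves its distribution. Modulo 1, the phase $\langle w,\sigma x\rangle$ becomes $\xi^T\Delta^\sigma y$ plus a function of $\xi$ and a function of $y$. If $\sigma$ is $\kappa/2$-strong, condition on the bits outside a witness and apply Lemma 12. For large $c_1$,
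$$|Z|\le n^2e^{-\kappa/256}+e^{-\Omega(\kappa/b^2)}<\delta.\qquad∎$$

A partition is *equitable* if nodes $u$ in the same cell have the same $x_{uu}$ and, for every cell $D$, the same multiset $\{x_{uv}:v\in D\setminus\{u\}\}$. Let $\mathcal P(T)$ be the coarsest equitable partition in which the nodes of $T$ are singletons. Color refinement computes it, and it refines $\sim_T$.

Given distinct *reference labels* $p_0,p_1,p_2$, put
$$\begin{aligned}w^\circ_{pq}&=w_{pq}-w_{pp_0}-w_{qp_0}+w_{p_0p_1}+w_{p_0p_2}-w_{p_1p_2}\\&=\square w(p,p_0;q,p_1)+\square w(p,p_2;p_1,p_0).\end{aligned}\tag{2}$$

**Lemma 14 (Inverse theorem)** *There is an integer $K_0=O(L^{10})$, depending only on $L$, with the following property. If $|Z|\ge\delta$, then there are a nonempty $T\subseteq V$, reference labels, a set $\mathcal B$ of node–label pairs, and vectors $\hat x_{uv}$ depending only on the cells of $u,v$ in $\mathcal P(T)$, such that $|T|\le K_0$, $|\mathcal B|\le K_0n$ and*
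$$\frac1{n^2}\sum_{\substack{(u,p),(v,q)\notin\mathcal B\\u\ne v,\ p\ne q}}[\![\langle w^\circ_{pq},x_{uv}-\hat x_{uv}\rangle]\!]^2\le K_0.\tag{3}$$

**Proof** *Step 1: a partition of low energy.* Start with a set $T$ of $O(\log n)$ nodes such that $u\sim_Tu'$ implies that rows $u,u'$ differ in at most $n/4$ places. A random sample of $\lceil7\log n\rceil$ nodes works with positive probability.

Perform rounds $j=\lceil\log_2n\rceil,\dots,1$. At the start of round $j$, the nodes not yet frozen form $\sim_T$-classes of size at most $2^j$. Apply Lemma 13 with $\nu(u,u')=2^{-j}$ for distinct nodes in the same such class, and zero otherwise. Add the resulting nodes to $T$, and freeze each resulting class of size greater than $2^{j-1}$. After the last round, freeze the remaining singletons.

The frozen sets form a partition $\mathcal Q$, which $\mathcal P(T)$ refines. Give a swap with both nodes in $C\in\mathcal Q$ the mass $\mu=1/(|C|n^2)$, and give other swaps mass zero. This is at most twice its mass $\mu_1$ in the round that froze $C$. Let $H_1$ contain the swap if that round's $H_1$ did. Let $H_2$ be the union of the sets $H_2$ from all rounds. Then
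$$|T|,\quad\mu(H_1),\quad\mu_2(H_2),\quad\sum_{s\notin H_1,\,t\notin H_2}\mu(s)\mu_2(t)\Delta(s,t)^2$$
are all $O(L^{10})$.

*Step 2: removing $v'$.* Call $(v,q,q')$ *blocked* if $(v,v',q,q')\in H_2$ for at least $n/4$ nodes $v'$. There are $O(L^{10}n^2)$ blocked triples. For ordered label pairs $\pi,\pi'$, put
$$\psi(u,u',v;\pi,\pi')=[\![\langle\square w(\pi;\pi'),x_{uv}-x_{u'v}\rangle]\!].$$
Call these arguments *admissible* if the three nodes are distinct, the four labels are distinct, $u,u'$ share a cell of $\mathcal Q$, $(u,u',\pi)\notin H_1$, and $(v,\pi')$ is not blocked.

For admissible arguments, at least $n/2-3\ge n/4$ nodes $v'\notin\{u,u',v\}$ satisfy both $x_{uv'}=x_{u'v'}$ and $(v,v',\pi')\notin H_2$. For each of them, the corresponding $\Delta$ equals $\psi$. Consequently
$$\sum_{\text{admissible}}\mu(u,u',\pi)\,n^{-2}\,\psi^2=O(L^{10}).\tag{4}$$

*Step 3: random references.* Choose the reference labels uniformly. Independently choose uniform distinct nodes $z_C,z'_C$ in each $C\in\mathcal Q$, taking them equal if $|C|=1$. Order the cells. For $u\in C$, $v\in D$ and $C\le D$, set $\hat x_{uv}=\hat x_{vu}=x_{z_Cz'_D}$.

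For $u\in C$, put $(u,p)$ in $\mathcal B$ if $p$ is a reference label, or if one of the following holds for some ordered pair $\pi$ of distinct labels from $\{p,p_0,p_1,p_2\}$:

- $(u,z_C,\pi)$ or $(u,z'_C,\pi)$ lies in $H_1$;
- $(u,\pi)$ or $(z_C,\pi)$ is blocked.

When $p$ is uniform among the remaining labels, each of these twelve pairs $\pi$ is uniform. Hence $\mathbb E|\mathcal B|=O(L^{10}n)$.

Consider a term of (3). By symmetry, we may assume that $u\in C$, $v\in D$, $C\le D$ and $v\ne z_C$. Write
$$x_{uv}-\hat x_{uv}=(x_{uv}-x_{z_Cv})+(x_{vz_C}-x_{z'_Dz_C}).$$
By (2), the inner product in (3) is congruent to a sum of four terms:
$$\psi(u,z_C,v;\pi,\pi')\quad\text{and}\quad\psi(v,z'_D,z_C;\pi',\pi),$$
with $(\pi;\pi')$ equal to $(p,p_0;q,p_1)$ or $(p,p_2;p_1,p_0)$. By the definition of $\mathcal B$, each term is zero or has admissible arguments.

Sum over $u,v$, and average over $p,q$ and the references. Each label quadruple receives weight $O(n^{-4})$. In the first kind of term, each node triple receives weight at most $1/|C|$. In the second, it receives at most $|C|\cdot2/(|C||D|)=2/|D|$. These are the weights in (4), up to constants, so the left side of (3) has expectation $O(L^{10})$. Markov's inequality gives references satisfying both bounds. ∎

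### A.3. Low-degree structure

The network cannot search for $\hat x$ and $\mathcal B$, so we replace them by canonical objects. Let $K=10K_0$. A *candidate* consists of reference labels and a tuple in $V^K$, whose set of entries we call $T$.

For cells $C,D$ of $\mathcal P(T)$ and labels $p\ne q$, let $\theta_{CD}(p,q)$ be the least minimizer in $Q^{-1}\mathbb Z\cap[0,1)$ of
$$\sum_{u\in C,\ v\in D,\ u\ne v}[\![\langle w^\circ_{pq},x_{uv}\rangle-\theta]\!]^2.$$
Put $r(u,p;v,q)=[\![\langle w^\circ_{pq},x_{uv}\rangle-\theta_{CD}(p,q)]\!]$, with $r=0$ if $u=v$ or $p=q$. This is symmetric in $(u,p)$ and $(v,q)$.

Call $(u,p)$ *heavy* if $n^{-1}\sum_{v,q}r(u,p;v,q)^2>K$. By equitability, this depends on $u$ only through its cell. Let $\tilde r=r$ when neither pair is heavy, and $\tilde r=0$ otherwise. The candidate is *valid* if there are at most $Kn$ heavy pairs and $n^{-2}\sum\tilde r^2\le K^2$.

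**Lemma 15** *If $|Z|\ge\delta$, some candidate is valid.*

**Proof** Use the data of Lemma 14. Let $\mathcal B'$ contain $(u,p)$ if $(u',p)\in\mathcal B$ for at least a quarter of the nodes $u'$ in the cell of $u$. Then $|\mathcal B'|\le4K_0n$.

Take $C\times\{p\}$ and $D\times\{q\}$ outside $\mathcal B'$. By equitability, the pairs $u\ne v$ in $C\times D$ with a given value of $x_{uv}$ have uniform marginals. So at least half of them have $(u,p),(v,q)\notin\mathcal B$. By (3) and the minimality of $\theta$, the part of $n^{-2}\sum r^2$ with both pairs outside $\mathcal B'$ is at most $2K_0$.

Pairs $(v,q)\in\mathcal B'$ contribute at most $K_0$ to the quantity defining heaviness. Hence at most $2K_0n$ heavy pairs lie outside $\mathcal B'$, and there are at most $6K_0n$ in all. Also $n^{-2}\sum\tilde r^2\le2K_0+2\cdot4K_0K\le K^2$. ∎

Now fix *any* valid candidate, with no assumption on $Z$. Define
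$$S(\sigma)=\{u:(u,\sigma u)\text{ is heavy}\},\qquad X(\sigma)=\sum_{u<v}\tilde r(u,\sigma u;v,\sigma v).$$
The *fiber* of $\sigma$ is the coset of $\mathcal P(T\cup S(\sigma))$ containing it. Since $S$ is constant on this coset, the fibers partition $S_n$. We claim that
$$\langle w,\sigma x\rangle\equiv\phi(\sigma)+X(\sigma)\pmod1,\tag{5}$$
where $\phi$ is constant on fibers. By (2), we may take $\phi$ to be the sum of the following terms.

- The diagonal terms and the terms from $w-w^\circ$. These are constant because $x_{uu}$ and $\sum_{v\ne u}x_{uv}$ are constant on cells.
- The terms $\langle w^\circ_{\sigma u,\sigma v},x_{uv}\rangle$ with $u$ or $v$ in $S$. Their sum is constant because the nodes of $S$ are singletons of an equitable partition.
- The terms $\theta_{CD}(\sigma u,\sigma v)$ with $u,v\notin S$. Their sum depends only on which cell receives each label.

Let $\Pi$ be the orthogonal projection of $L^2(S_n)$ onto the functions of degree at most $k$ on every fiber. Here *degree at most $k$* means lying in the span of the indicators $\mathbb 1(\sigma u_1=p_1,\dots,\sigma u_k=p_k)$.

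**Lemma 16** *For some $k=\Theta(L^{25})$ depending only on $L$, we have $\Pr(|S|>k)\le\delta$, and*
$$\|(I-\Pi)\,e(tX)\|_2\le\delta/n^3\qquad\text{for all }t\in[0,1].$$

**Proof** Put $j=6L\le n/4$ and $h=e(tX)$.

*Step 1: moments.* Let $U=\sum_{u\ne v}\tilde r(u,\sigma u;v,\sigma v)^2$. Expand $U^j$ and sum out one factor at a time, conditioning on the labels of the at most $2j$ nodes in earlier factors. Terms with two new nodes contribute at most $4K^2$. Terms with one contribute at most $8jK$, and terms with none at most $j^2$. Thus
$$\|U\|_j\le4(K+j)^2=O(L^{20}).$$
Likewise $\mathbb E|S|^j\le(2K+j)^j$, which gives the bound on $|S|$ by Markov's inequality.

*Step 2: derivatives of $X$.* Given the fiber, choose a uniform maximum matching in each of its cells, independently of $\sigma$. Let $M$ be their union, viewed as a set of commuting transpositions. Write $\partial_\tau g(\sigma)=g(\sigma\tau)-g(\sigma)$ and
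$$\Gamma=\sum_{\tau\in M}(\partial_\tau X)^2+\sum_{\{\tau,\tau'\}\subseteq M,\ \tau\ne\tau'}(\partial_\tau\partial_{\tau'}X)^2.$$
Let $\bar U$ be the average of $U$ over the $2^{|M|}$ bijections obtained from $\sigma$ using $M$. Each second derivative is a signed sum of sixteen values of $\tilde r$, whose squares occur in $\bar U$ with weight at least $1/4$. So the second sum is $O(\bar U)$.

For the first sum, let $Y(u,p)=\sum_v\tilde r(u,p;v,\sigma v)$, and let $Y_2(u,p)$ be the corresponding sum of squares. If $\tau=(u\,u')$, $p=\sigma u$ and $p'=\sigma u'$, then
$$\partial_\tau X=Y(u',p)-Y(u,p)+Y(u,p')-Y(u',p')+2\tilde r(u,p;u',p').\tag{6}$$
Write $\mathbb E_{\mathcal F}$ for expectation on the fiber. By equitability, $\mathbb E_{\mathcal F}Y(u,p)$ and $\mathbb E_{\mathcal F}Y_2(u,p)$ depend on $u$ only through its cell. In particular, the four means of $Y$ cancel in (6).

Sum over $\tau$ and the four node–label pairs in (6). We have $\sum Y_2\le4\bar U$, since each square again occurs in $\bar U$ with weight at least $1/4$. We also have $\sum\mathbb E_{\mathcal F}Y_2\le2\mathbb E_{\mathcal F}U$. Indeed, each label occurs at most twice, and distinct nodes in cells $C,D$ receive any given distinct labels of those cells with probability at least $1/(|C||D|)$.

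Apply Lemma 11 to every $Y(u,p)$, with $\lambda$ a large multiple of $L$. Outside an event of probability $n^{-4j}$, we get $\Gamma\le O(L^2)(\bar U+\mathbb E_{\mathcal F}U)$. Since $\Gamma\le n^4$ always, Step 1 and Jensen's inequality give
$$\|1+\Gamma\|_j=O(L^{22}).\tag{7}$$

*Step 3: derivatives of $h$.* For $y\in\{0,1\}^M$, let $\sigma_y$ be $\sigma$ composed with the selected transpositions. For $A\subseteq M$, write $\partial_A=\prod_{\tau\in A}\partial_\tau$. Since $X(\sigma_y)$ is quadratic in $y$,
$$h(\sigma_y)=h(\sigma)\prod_a\Big(1+\beta_a\prod_{\tau\in a}y_\tau\Big),\qquad1+\beta_a=e(t\,\partial_aX(\sigma)),$$
where $a$ runs over the subsets of $M$ of size one or two. Note that $\sum|\beta_a|^2\le4\pi^2\Gamma$. For $|A|=j$, the ratio $\partial_Ah/h$ is the sum of $\prod_{a\in F}\beta_a$ over families $F$ with union $A$.

We group these families by a partition scheme in the style of Penrose (1967). Order the sets $a$, and reduce $F$ to the subfamily $F'$ of members not contained in the union of earlier members. Then $|F'|\le j$ and $\bigcup F'=A$. The families that reduce to $F'$ arise by freely adding sets contained in the union of earlier members of $F'$. Summing over these additions produces factors $1+\beta_a$, which have modulus one. Thus $|\partial_Ah|\le\sum_{F'}\prod_{a\in F'}|\beta_a|$.

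There are at most $j^{2j}$ families $F'$ for each $A$, so Cauchy–Schwarz gives
$$\sum_{|A|=j}|\partial_Ah|^2\le j^{2j}(1+4\pi^2\Gamma)^j.$$
The operators $-\partial_\tau/2$ are commuting orthogonal projections on the fiber. Let $N_M$ be their sum. Averaging the last inequality over $\sigma$ and $M$, and using (7), we obtain
$$\mathbb E\Big\langle h,\binom{N_M}{j}h\Big\rangle_{\mathcal F}\le\big(O(L^{24})\big)^j.\tag{8}$$

*Step 4: from matchings to degree.* The functions on a fiber form the regular representation of $\prod_C\operatorname{Sym}(C)$. Its isotypic components are indexed by a partition $\lambda^C$ of each $|C|$. Call $\ell=\sum_C(|C|-\lambda^C_1)$ the *level* of a component. By Young's rule, the component is spanned by functions that are each fixed by the pointwise stabilizer of some $\ell$ nodes. It therefore has degree at most $\ell$.

The operators $\mathbb E_MN_M$ and $\mathbb E_M\binom{N_M}j$ are central, so they act on each component as scalars. By Frobenius's formula, the average transposition in $C$ acts as the sum of the contents of $\lambda^C$ divided by $\binom{|C|}2$. This is at most $(\lambda^C_1-1)/(|C|-1)$. The first scalar is therefore at least
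$$\sum_{|C|\ge2}\Big\lfloor\frac{|C|}2\Big\rfloor\frac{|C|-\lambda_1^C}{2(|C|-1)}\ge\frac\ell4.$$
The function $i\mapsto\binom ij$ is convex and nondecreasing on the nonnegative integers. By Jensen's inequality for spectral measures, the second scalar is at least $\binom{\lfloor\ell/4\rfloor}j$. For $\ell>k$, this is at least $(k/(8j))^j$.

Now (8) gives $\|(I-\Pi)h\|_2^2\le(O(L^{25})/k)^j$. When $k$ is a large multiple of $L^{25}$, this is at most $e^{-j}\le(\delta/n)^6$. ∎

### A.4. Proof of Theorem 3

**The estimate** Fix a valid candidate and regard $X$ as a multiplication operator. For a fiber $\mathcal F$, set
$$z(\mathcal F)=e(\phi)\,\mathbb E_{\mathcal F}\big[\exp(2\pi i\,\Pi X\Pi)\mathbf 1\big]$$
if $|S|\le k$, and $z(\mathcal F)=0$ otherwise. The exponential is unitary on each fiber, so $|z|\le1$.

Let $h_t=e(tX)$ and $g_t=\exp(2\pi it\,\Pi X\Pi)\mathbf 1$. Then $\Pi h_0=g_0$, and
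$$\frac d{dt}(\Pi h_t-g_t)=2\pi i\,\Pi X\Pi(\Pi h_t-g_t)+2\pi i\,\Pi X(I-\Pi)h_t.$$
The first term generates a unitary flow. As in the standard error bound for Galerkin approximation, Lemma 16 and $|X|\le n^2/4$ give $\|\Pi h_1-g_1\|_2\le\delta$. By (5), $Z=\mathbb E[e(\phi)\Pi h_1]$. Together with $\Pr(|S|>k)\le\delta$, this shows that the fiber of a uniform $\sigma$ satisfies
$$|\mathbb E\,z(\mathcal F)-Z|\le2\delta.\tag{9}$$

**Averaging over fibers** Color refinement from a marked tuple orders the cells canonically. Given two independent uniform orderings of the labels, we can generate the fiber of a uniform $\sigma$ as follows.

1. Deal the labels to the cells of $\mathcal P(T)$ in the first ordering. This determines which labels are heavy for their cells. If there are more than $k$, return zero.
2. Place those labels, in increasing order, on a uniform tuple of distinct nodes in their cells. This determines $S$.
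3. Within each cell, deal the remaining labels to its remaining subcells in $\mathcal P(T\cup S)$, using the second ordering.

Average $z$ exactly over the tuples in the second step, and then over all valid candidates. For each $x$ that has a valid candidate, the result is a function of the two orderings with modulus at most one. By (9), its mean is within $2\delta$ of $Z$.

There are $(R+1)^N$ inputs. By Hoeffding's inequality and a union bound, one fixed list of $O(N\log(R+1)/\delta^2)$ pairs of orderings estimates this mean to within $\delta$ for all of them. If no candidate is valid, output zero, which is accurate by Lemma 15.

**Implementation** Consider arrays of bits indexed by $V^\ell$ and by channels. A ReLU IGN performs the following operations exactly, with polynomial overhead.

- It adds or permutes node axes and tests node indices for equality. These are equivariant affine maps.
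- It applies one Boolean circuit to the channels at every node tuple.
- It sums integers along a node axis. Each bit position is summed separately, and the counts in $\{0,\dots,n\}$ are converted back to binary.

Labels, the entries of $w$ modulo 1, and the fixed orderings are all channel data, on which $S_n$ acts trivially. The candidate and the placement of $S$ take $K+k$ node axes.

To run color refinement, replace each $x_{uv}$ by its lexicographic rank. In each of $n$ rounds, count each node's neighbors by rank and color. Then rename the node by the number of nodes with a smaller pair (old color, count vector). This uses only the listed operations. So does the computation of $\theta$, $r$, heaviness, validity and the dealing of labels.

It remains to compute $z$. For $\alpha\in(V\times[n])^k$, let $\chi_\alpha$ be the indicator of the corresponding $k$ assignments. Put
$$g_\alpha=\mathbb E_{\mathcal F}\chi_\alpha,\qquad G_{\alpha\beta}=\mathbb E_{\mathcal F}\chi_\alpha\chi_\beta,\qquad A_{\alpha\beta}=\mathbb E_{\mathcal F}\chi_\alpha X\chi_\beta.$$
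The probability of a list of assignments is zero or a product of reciprocals of falling factorials. It is determined by the equality pattern, the colors and the cell sizes. Thus $g$, $G$, $A$ and $\phi=\mathbb E_{\mathcal F}\phi$ are computable with $O(k)$ node axes, and their entries have common denominator $n!\,Q$.

If $G'$ inverts $G$ on its range, then
$$\mathbb E_{\mathcal F}[(\Pi X\Pi)^m\mathbf 1]=g^TG'(AG')^mg.$$
Write the characteristic polynomial of $G$ as $t^sP(t)$ with $P(0)\ne0$. We take $G'$ to be the polynomial $(1-P(t)/P(0))/t$ evaluated at $G$. Newton's identities give $P$ from the traces of powers of $G$.

We therefore need only matrix products and traces, which take $3k$ further node axes, and exact arithmetic on integers with $n^{O(k)}\log(2Q)$ bits. Since $|X|\le n^2$, summing $O(n^2+L)$ terms of the exponential series and rounding gives $z$ to within $\delta$.

The network has the stated order and size, and error at most $4\delta$. Rescaling $\delta$ finishes this case. In the omitted case $n=O(L)$, the same operations evaluate $Z$ directly as a sum over $n$-tuples of distinct nodes. ∎

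### A.5. Proof of Theorem 2

We may assume $C_f>0$. Here "polynomial" means $\Lambda^{O(1)}$. Put $\kappa_w(x)=(e(\langle w,x\rangle)-1)/\|w\|$. Then
$$f(x)=f(0)+C\operatorname{Re}\mathbb E[\zeta\kappa_w(x)]$$
for some $C\le2C_f$ and some random pair $(\zeta,w)$ with $|\zeta|=1$. The function $\kappa_w$ is $2\pi$-Lipschitz, and on $\mathcal X$ it satisfies
$$|\kappa_w|\le\min\Big(2\pi\sqrt N,\frac2{\|w\|}\Big),\qquad\Big|\kappa_w(x)-2\pi i\frac{\langle w,x\rangle}{\|w\|}\Big|\le2\pi^2N\|w\|.$$
At a cost of $\epsilon/4$, we may therefore rescale very long and very short $w$ so that $\|w\|$ and $1/\|w\|$ are polynomial.

Hoeffding's inequality on a net of $\mathcal X$ now gives a function $c_0+\operatorname{Re}\sum_ic_ie(\langle w_i,x\rangle)$ uniformly within $\epsilon/2$ of $f$. The number of terms, the norms $\|w_i\|$ and $\sum_i|c_i|/\epsilon$ are polynomial. Since $f$ is invariant, $c_0+\operatorname{Re}\sum_ic_iZ_{w_i}$ is also within $\epsilon/2$. So it suffices to approximate each $Z_w$, for $w=w_i$, to inverse polynomial accuracy on $\mathcal X$.

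For $s=0,\dots,J-1$, let $y^s=\lfloor Rx+s/J\rfloor$ entrywise. Let $w'$ be $w/R$ rounded to multiples of $1/Q$. Then
$$|Z_w(x)-Z_{w'}(y^s)|\le2\pi\big(\sqrt N\|w\|/R+NR/Q\big).$$
On the relevant range, $O(R)$ ReLUs compute the floor exactly outside the intervals $(i-1/J,i)$, $i\in\mathbb Z$. Each coordinate falls in such an interval for at most one $s$. Hence all but $N$ of the arrays $y^s$ are computed exactly.

Apply Theorem 3 to each array, clip both outputs to $[-1,1]$, and average over $s$. The incorrect arrays contribute error $O(N/J)$. Polynomial choices of $R,Q,J$ and $1/\delta$ complete the proof. ∎

### A.6. Proofs of Theorems 7 and 8

Let $m$ be a large multiple of four with $14m\le n$. Take a cubic graph $B$ on $m$ vertices with edge expansion at least an absolute constant $h_0>0$ (Bollobás, 1988), and let $E$ be its edge set. Deleting fewer than $h_0m/2$ edges leaves a *giant* component, with more than $m/2$ vertices.

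For each vertex $a$ of $B$, create eight nodes $(a,b)$, where $b$ assigns a bit to each edge at $a$. For each $\ell\in E$, create nodes $(\ell,0),(\ell,1)$ and two spare nodes. Pad to $n$ nodes. Given $\gamma\in\mathbb F_2^m$, call $(a,b)$ *active* if $\sum_\ell b_\ell=\gamma_a$. We define two inputs.

- The graph $x^\gamma$ joins each active $(a,b)$ to the three nodes $(\ell,b_\ell)$.
- The tensor $y^\gamma$ has one entry equal to $1$ for each active $(a,b)$, and is zero elsewhere. The index of that entry lists $(\ell,b_\ell),(\ell,b_\ell+1)$ for the three edges at $a$, in a fixed order.

An element $g\in\mathbb F_2^E$ permutes the nodes by adding $g_\ell$ to every bit indexed by $\ell$, and exchanging the spare nodes of $\ell$ when $g_\ell=1$. This permutation is even. It changes each $\gamma_a$ by $\sum_{\ell\ni a}g_\ell$. We write $x^a$ and $y^a$ when $\gamma$ is the indicator of $a$.

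**Lemma 17** *For a small constant $c_2>0$ and $k\le c_2m$, an IGN of order at most $k$, or an equivariant network of size less than $\binom nk$, has the same output on $x^0$ and $x^a$. The same holds for $y^0$ and $y^a$.*

**Proof** For large $n$ and $1\le k\le n/4$, a subgroup of $A_n$ of index less than $\binom nk$ contains the pointwise stabilizer in $A_n$ of fewer than $k$ points (Dixon and Mortimer, 1996, Theorem 5.2A). Under either hypothesis, each unit $h$ therefore has a set $E_h$ of at most $3\max(k,6)$ edges such that every $g$ vanishing on $E_h$ fixes $h$.

Since $\mathbb F_2^E$ is abelian, we may take $E_{gh}=E_h$. For an input unit, take the edges whose flips move one of its nodes. For the output, take $E_h=\emptyset$. We prove by induction over layers that $h(x^0)=h(x^a)$ whenever $a$ is in the giant component of $B-E_h$.

An input unit can depend on $\gamma_a$ only if $E_h$ contains all three edges at $a$. This gives the base case.

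For a later unit $h$, average its preactivation over the $g$ that vanish on $E_h$. This does not change it, and it replaces each incoming unit $h'$ by $\bar h'(x)=\mathbb E_gh'(gx)$. Flipping the edges of a path shows that $\bar h'(x^a)$ is the same for all $a$ in the giant component of $B-E_h$. For each $h'$, we may thus take $a$ to lie also in the giant component of $B-E_{h'}$. The induction hypothesis for the units $g^{-1}h'$ gives $\bar h'(x^a)=\bar h'(x^0)$, as required. The argument for $y$ is identical. ∎

**Proof of Theorem 7** Averaging over the bits $z_{(a,b)}$ shows that $f(x^\gamma)$ is the probability that every active node has an even number of neighbors with $z=1$. Put $s_\ell=z_{(\ell,0)}$ and $t_\ell=z_{(\ell,0)}+z_{(\ell,1)}$ in $\mathbb F_2$. The four conditions at $a$ say that its three values $t_\ell$ equal a common $t$, and that $\sum_{\ell\ni a}s_\ell=t\gamma_a$.

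Since $B$ is connected, $t$ is the same everywhere. There are $2^{|E|-m+1}$ solutions with $t=0$. With $t=1$, there are equally many if $\sum\gamma_a=0$, and none otherwise. Hence
$$f(x^0)-f(x^a)=2^{1-5m/2}.$$
Choose $m=\Theta(\min(n,\log(1/\epsilon)))$ so that this exceeds $2\epsilon$, and apply Lemma 17. ∎

**Proof of Theorem 8** Take $m=\Theta(n)$. For any $\sigma$, let $s_\ell=\operatorname{sgn}(\sigma(\ell,1)-\sigma(\ell,0))$. The four active nodes at $a$ together contribute $\frac14(-1)^{\gamma_a}\prod_{\ell\ni a}s_\ell$ to $\langle w,\sigma y^\gamma\rangle$. Since $e(\pm\frac14)=\pm i$ and each edge has two ends,
$$e(\langle w,\sigma y^\gamma\rangle)=i^m(-1)^{\sum_a\gamma_a}\prod_\ell s_\ell^2=(-1)^{\sum_a\gamma_a}.$$
Thus $f(y^0)=1$ and $f(y^a)=-1$. Apply Lemma 17 with $k=\lfloor c_2m\rfloor$. ∎

**Proof of Remark 9** Give $x^\gamma$ a second channel joining $(\ell,0)$ to $(\ell,1)$. Lemma 17 still applies. For each tuple $(v,u_1,u_1',u_2,u_2',u_3,u_3')$ of distinct nodes, one ReLU tests whether $v$ is joined to every $u_i$ in the first channel and each $u_i$ to $u_i'$ in the second. This layer recovers each nonzero entry of $y^\gamma$ in all six orders of its three pairs. A cosine neuron with weights $w/6$ then outputs $(-1)^{\sum_a\gamma_a}$ under every numbering, and so does its group average. ∎
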